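\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SIZE}{\mathrm{SIZE}}

\begin{document}
\title{\bf Second-Order Accuracy of Bootstrap Tests for Functional Linear Models with All Empirical Principal Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin and Lin proposed to test for a zero slope in a functional linear model by bootstrapping a partially standardized maximum over all empirical principal components. They bounded the excess of the size over the nominal level by $O(n^{-1/4+\delta})$, uniformly over a class of nonrandom bases. We analyze the test with the bases estimated from the same sample. Up to logarithmic factors, the error in size is $O(n^{-1})$ if the predictor or the response satisfies a Cram\'er condition, and $O(n^{-1/2})$ otherwise. No eigengap, eigenvalue decay rate or correlation condition is needed. These rates hold for every standardization exponent $\tau<1$ if one of the two variables is finite-dimensional or Gaussian, and for $\tau<1/2$ in general. Some restriction is necessary: for $\tau$ near one, the size can tend to one along a subsequence under all the assumptions of Lin and Lin. A floor on the variance estimates removes the restriction. We also obtain the same rates for their nonrandom bases, and show that the test detects alternatives at the parametric rate.
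\end{abstract}

\section{Introduction}

Regression is a basic tool in the analysis of curves and other functional observations; see Ramsay and Silverman (2005) for its practice and Hsing and Eubank (2015) for its theory. Let $X$ and $Y$ take values in separable Hilbert spaces. The functional linear model is
\begin{equation}\label{model}
Y-\E Y=\beta(X-\E X)+Z,
\end{equation}
where $\beta$ is a Hilbert--Schmidt operator and the centered error $Z$ is independent of $X$. It covers scalar-on-function, function-on-vector and function-on-function regression. To decide whether $X$ has any effect on $Y$, one tests
\begin{equation}\label{hyp}
\mathrm H_0:\beta=0\quad\text{against}\quad\mathrm H_a:\beta\ne0 .
\end{equation}

Many tests of \eqref{hyp} use a moderate number of principal components, including those of Cardot et al.\ (2003), Kokoszka et al.\ (2008), Hilgert et al.\ (2013) and Lei (2014). Gonz\'alez-Manteiga et al.\ (2012) bootstrap the norm of the cross-covariance. Lin and Lin (2021) use every empirical component. They take the maximum of the sample covariances between the scores of $X$ and those of $Y$, each divided by the power $\tau\in[0,1)$ of its estimated standard deviation. This partial standardization comes from Lopes et al.\ (2020) and Lin et al.\ (2023). Theorem~3.8 of Lin and Lin bounds the size at level $\varrho$ by $\varrho+O(n^{-1/4+\delta})$, uniformly over a class $\mathcal F_p$ of nonrandom bases that contains the empirical bases with high probability.\footnote{We refer to the version that allows $n$ components. An earlier version states the rate $n^{-1/2+\delta}$ for nonrandom bases with far fewer components.}

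Better rates are known when the coordinates are fixed in advance. Lopes et al.\ (2020) obtain $n^{-1/2+\delta}$ under variance decay, and Chernozhukov et al.\ (2026) obtain Gaussian approximation at rate $n^{-1/2}$, up to logarithms, for arbitrary correlation matrices. Koike (2024) and Das (2026) reach $n^{-1}$, up to logarithms, for suitable bootstraps under smoothness and nondegeneracy conditions. All these results concern independent summands. They do not apply to empirical scores, since each score depends on the entire sample and most empirical eigenfunctions are inconsistent. Nor does a probability bound that is uniform over nonrandom bases pass to a basis computed from the data.

This paper studies the test as it is used, with estimated means and all estimated components. First, we show that its size is accurate to order $n^{-1}$, up to logarithms, under a Cram\'er condition on just one of $X$ and $Y$. Without that condition the order is $n^{-1/2}$. The eigenvalues may be tied and may decay at any summable rate. The same rates hold over $\mathcal F_p$. Second, we show that the difference between nonrandom and empirical bases matters. If both variables are infinite-dimensional and $\tau$ is near one, the trailing empirical components can make the test reject a true null hypothesis with probability close to one. Bounding the variance estimates from below repairs this. Third, we show that the test has power against alternatives at distance $n^{-1/2}$. For empirical bases, the earlier guarantee requires a signal larger than $n^{-1/4}$.

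Our analysis conditions on the two marginal samples, a device that goes back to Hoeffding (1952). Under $\mathrm H_0$ this fixes all the empirical eigenfunctions and leaves only the pairing of the observations random. The statistic becomes a combinatorial sum in the sense of Hoeffding (1951), with an exactly diagonal covariance matrix. Schneller (1989) gives Edgeworth expansions for scalar sums of this kind, and Fang and R\"ollin (2015) give multivariate bounds of order $n^{-1/2}$. We need order $n^{-1}$ in growing dimension, with thresholds that depend on the pairing. As in Hall (1988), the gain comes from the symmetry of the acceptance region. The further tasks are to carry the Cram\'er condition over to empirical scores and to control the trailing components.

Section~\ref{sec:meth} defines the test, Section~\ref{sec:thm} states the results, and Section~\ref{sec:dis} lists what remains open. The proofs are in the Supplementary Material that follows.

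\section{Methodology}\label{sec:meth}

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, and write $(x\otimes y)z=\ip xzy$. The covariance operator $C_X$ has eigenpairs $(\lambda_j,\phi_j)$ and $C_Y$ has eigenpairs $(\rho_k,\psi_k)$. The eigenvalues are nonincreasing, and $\lambda_1,\rho_1>0$. Put $\nu_{jk}=\operatorname{cov}(\ip X{\phi_j},\ip Y{\psi_k})$. Since $\nu_{jk}=\lambda_j\ip{\beta\phi_j}{\psi_k}$, the identifiable part of $\beta$ vanishes exactly when all $\nu_{jk}$ do.

Let $\hat C_X=n^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$, and let $(\hat\lambda_j,\hat\phi_j)$ be all its eigenpairs with $\hat\lambda_j>0$. Signs and ties are resolved by any measurable rule that depends only on $\hat C_X$. Define $\hat C_Y$ and $(\hat\rho_k,\hat\psi_k)$ in the same way. The scores are
\[
\xi_{ij}=\ip{X_i-\bar X}{\hat\phi_j},\qquad \zeta_{ik}=\ip{Y_i-\bar Y}{\hat\psi_k}.
\]
Let $V_i$ have coordinates $V_{i\alpha}=\xi_{ij}\zeta_{ik}$, indexed by the pairs $\alpha=(j,k)$, and set
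\[
S=\sqrt n\,\bar V,\qquad \hat\Sigma=\frac1n\sum_i(V_i-\bar V)(V_i-\bar V)^\top,\qquad
\hat\sigma_\alpha^2=\hat\Sigma_{\alpha\alpha},\qquad \sigma_\alpha^2=\hat\lambda_j\hat\rho_k .
\]
Fix $\tau\in[0,1)$, $\kappa\in[0,1/2]$ and $\varrho\in(0,1)$. With $s_\alpha=\max(\hat\sigma_\alpha,\kappa\sigma_\alpha)$, we
\begin{equation}\label{test}
\text{reject $\mathrm H_0$ if }\ |S_\alpha|>\hat q\,s_\alpha^\tau\ \text{ for some }\alpha .
\end{equation}
Given the data, let $S^\star\sim N(0,\hat\Sigma)$. We consider two critical values, with the conventions $0/0=0$ and $0^0=1$:
\begin{itemize}
\item \emph{equal-tailed}: $\hat q$ is the conditional $(1-\varrho/2)$-quantile of $\max_\alpha S^\star_\alpha/s_\alpha^\tau$;
\item \emph{symmetric}: $\hat q$ is the conditional $(1-\varrho)$-quantile of $\max_\alpha|S^\star_\alpha|/s_\alpha^\tau$.
\end{itemize}
Because $S^\star$ and $-S^\star$ have the same law, the equal-tailed test with $\kappa=0$ is the test of Lin and Lin, with the centering by sample means that they prescribe in practice. The symmetric critical value is never larger than the equal-tailed one. We write $\SIZE$ for the probability of rejection under $\mathrm H_0$.

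\section{Theory}\label{sec:thm}

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for Hilbert space and operator norms. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$ below and on $\tau,\kappa,\varrho$, and $A$ is a constant depending only on $\tau$. Their values may change between occurrences. The law of $(X,Y)$ may depend on $n\ge3$.

\begin{assumption}[Moments]\label{as:mom}
For a constant $K$ and a number $B=B_n\ge\log n$,
\begin{align}
&\E\ip{X-\E X}u^4\le K\ip{C_Xu}u^2\quad\text{for all }u,\label{kurt}\\
&\Pb(\|X-\E X\|>B\lambda_1^{1/2})\le n^{-2},\nonumber
\end{align}
and the same holds for $Y$, with $C_Y$ and $\rho_1$.
\end{assumption}

For a fixed law with a finite $q$th moment one can take $B=O(n^{2/q})$. Under $\mathrm H_0$, the assumptions of Lin and Lin imply Assumption~\ref{as:mom} with $B=O(\log n)$. Indeed, their sub-exponential condition on products of scores, together with independence, gives $\|\ip{X-\E X}u\|_{L^q}\le Cq\ip{C_Xu}u^{1/2}$ for $q\ge2$. Minkowski's inequality then bounds the $L^q$ norm of $\|X-\E X\|$ by $Cq(\tr C_X)^{1/2}$, and likewise for $Y$.

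\begin{assumption}[Standardization]\label{as:std}
At least one of the following holds: (a) $\kappa>0$; (b) $\tau<1/2$; (c) one of $X$ and $Y$ is Gaussian, or has a covariance of finite rank whose positive eigenvalues are within a factor $B$ of each other.
\end{assumption}

Part (c) covers the original test for all $\tau<1$ in scalar-on-function and function-on-vector regression, and in all three simulation designs of Lin and Lin. The last assumption is needed only for the faster rate.

\begin{assumption}[Cram\'er condition]\label{as:cr}
For all $u$,
\[
1-|\E e^{\mathrm i\ip Xu}|^2\ge K^{-1}\min\{\ip{C_Xu}u,1\},
\]
or the same holds with $Y$ in place of $X$.
\end{assumption}

This holds if the standardized one-dimensional projections of $X$ have uniformly bounded densities (Bobkov et al., 2012), and so for Gaussian and log-concave laws. It also holds, whatever $X$ is, if $Y$ is a scalar with a fixed law satisfying the classical Cram\'er condition.

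Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$, independent of the data, and let $\Pb_\pi$ denote probability over $\pi$ alone. Under $\mathrm H_0$ the sample $(X_i,Y_{\pi(i)})_i$ has the same law as the original one, and it has the same $\hat C_X$ and $\hat C_Y$. Hence
\begin{equation}\label{cond}
\SIZE=\E\,\Pb_\pi\{\text{the test rejects for }(X_i,Y_{\pi(i)})_i\}.
\end{equation}
We analyze the inner probability through two approximations. The first concerns a box whose sides depend on $\pi$. In it the scores are arbitrary fixed numbers.

\begin{theorem}[Gaussian approximation]\label{thm:ga}
Let $\sum_i\xi_{ij}=\sum_l\zeta_{lk}=0$ for all $j,k$, and let $I$ be a set of $d$ pairs. Put $c_{il}=(\xi_{ij}\zeta_{lk})_{(j,k)\in I}$ and $D=n^{-2}\sum_{i,l}c_{il}c_{il}^\top$. Let $r_{il}\in\R^I$ satisfy $\sum_{i,l}r_{il}=0$, let $t\in(0,\infty)^I$, and set
\[
S=n^{-1/2}\sum_ic_{i\pi(i)},\qquad R=n^{-1}\sum_ir_{i\pi(i)},\qquad G\sim N(0,D).
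\]
Suppose that $\Lambda\ge\log n$ bounds $d$, $\|D^{-1}\|$ and all $|\xi_{ij}|$, $|\zeta_{lk}|$, $|c_{il}|$, $|r_{il}|$, $t_\alpha$, $1/t_\alpha$. Suppose also that, for some $U>0$ and with $\Delta_{ii'll'}=c_{il}+c_{i'l'}-c_{il'}-c_{i'l}$,
\begin{equation}\label{sine}
n^{-4}\sum_{i,i',l,l'}\big|\sin(\theta^\top\Delta_{ii'll'}/2)\big|\ge\frac{|\theta|\wedge1}{\Lambda}\qquad\text{whenever }|\theta|\le U.
\end{equation}
Then, for an absolute constant $C$,
\[
\big|\Pb_\pi(|S_\alpha|\le t_\alpha+R_\alpha\ \forall\alpha\in I)-\Pb(|G_\alpha|\le t_\alpha\ \forall\alpha\in I)\big|
\le C\Lambda^C\Big(\frac1n+\frac1{U\sqrt n}\Big).
\]
\end{theorem}

The second approximation puts the test in this form. The test is invariant under shifts and rescalings, so we take $\E X=0$, $\E Y=0$ and $\lambda_1=\rho_1=1$. For the empirical scores, let
\[
\gamma=B^{-2/(1-\tau)},\qquad I=\{\alpha:\sigma_\alpha\ge\gamma\}.
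\]
The score vectors of different components are orthogonal, so $D=\operatorname{diag}(\sigma_\alpha^2)_{\alpha\in I}$. Let $q_0$ be the critical value obtained when $(S^\star_\alpha/s_\alpha^\tau)_\alpha$ is replaced by $(G_\alpha/\sigma_\alpha^\tau)_{\alpha\in I}$, and put $t_\alpha=q_0\sigma_\alpha^\tau$. None of these quantities depends on $\pi$.

\begin{theorem}[Bootstrap approximation]\label{thm:ba}
Suppose that $\mathrm H_0$ and Assumptions~\ref{as:mom} and~\ref{as:std} hold, that $n\ge C$, and that $B\le n^{\epsilon}$ for a small $\epsilon=\epsilon(\tau)>0$. With probability at least $1-C/n$ over the data, there are $r_{il}\in\R^I$ with $\sum_{i,l}r_{il}=0$ and $|r_{il}|\le CB^A$ such that the following holds. Outside a set of permutations of probability $C\log n/n$, the test applied to $(X_i,Y_{\pi(i)})_i$ satisfies
\[
\max_{\alpha\in I}|\hat qs_\alpha^\tau-t_\alpha-R_\alpha|\le CB^A/n,\qquad
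|S_\alpha|\le\hat qs_\alpha^\tau\quad\text{for all }\alpha\notin I .
\]
\end{theorem}

These lead to the main result. Put $\varrho_n=1-\prod_{\alpha\in I}\{2\Phi(t_\alpha/\sigma_\alpha)-1\}$, where $\Phi$ is the standard normal distribution function, and $\varrho_n=\varrho$ if $I$ is empty.

\begin{theorem}[Size]\label{thm:size}
Suppose that Assumptions~\ref{as:mom} and~\ref{as:std} hold. Let $\varepsilon_n=CB^A/n$ if Assumption~\ref{as:cr} holds, and $\varepsilon_n=CB^A/\sqrt n$ otherwise. Then the test \eqref{test}, with all empirical principal components, satisfies $|\SIZE-\E\varrho_n|\le\varepsilon_n$. In particular,
\begin{align*}
|\SIZE-\varrho|&\le\varepsilon_n&&\text{for the symmetric test},\\
\varrho-\varrho^2/4-\varepsilon_n\le\SIZE&\le\varrho+\varepsilon_n&&\text{for the equal-tailed test}.
\end{align*}
\end{theorem}

Thus the error is $O\{(\log n)^A/n\}$ under the tail condition of Lin and Lin and Assumption~\ref{as:cr}. Sufficiently many polynomial moments give $O(n^{-1+\delta})$. The order $n^{-1}$ is the usual error of a symmetric Studentized test with normal critical values in dimension one (Hall, 1988). The same proof improves the theorem of Lin and Lin for their own class of bases.

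\begin{corollary}\label{cor:fixed}
Suppose that Assumptions 3.1--3.3 of Lin and Lin (2021) hold with $p_1=p_2=n$. Let $\kappa=0$ and $\tau\in[0,1)$, and compute the centered scores in nonrandom bases from their class $\mathcal F_p$. Then, uniformly over $\mathcal F_p$, we have $\SIZE\le\varrho+\varepsilon_n$ for the equal-tailed test and $|\SIZE-\varrho|\le\varepsilon_n$ for the symmetric test. Here $\varepsilon_n$ is as above with $B=\log n$, and $C$ may depend on the constants in their assumptions and in $\mathcal F_p$.
\end{corollary}

For empirical bases, in contrast, Assumption~\ref{as:std} cannot be dropped.

\begin{theorem}[Failure without a floor]\label{thm:fail}
Let $\alpha_1>2$, $\alpha_2>1$ and $1-(2\alpha_1+2\alpha_2+3)^{-1}<\tau<1$. There is a null distribution, not depending on $n$, with $\lambda_j\asymp j^{-\alpha_1}$ and $\rho_k\asymp k^{-\alpha_2}$, that satisfies Assumptions 3.1--3.3 of Lin and Lin (2021) and Assumptions~\ref{as:mom} and~\ref{as:cr} above, and for which both tests with $\kappa=0$ have $\limsup_n\SIZE=1$.
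\end{theorem}

\begin{rem}
This does not contradict Theorem 3.8 of Lin and Lin, which concerns nonrandom bases. It shows that its conclusion does not extend, for all $\tau<1$, to the eigenfunctions of the centered sample covariances. In the example, a few curves lie very near the mean and create a trailing component concentrated on those curves. For a pair of such components, $\hat\sigma_\alpha$ is far smaller than $\sigma_\alpha$.
\end{rem}

Finally we turn to power. Let $e_j=j+\sum_{l>j}\lambda_l/\lambda_j$ and $e_k'=k+\sum_{l>k}\rho_l/\rho_k$.

\begin{theorem}[Power]\label{thm:power}
Suppose that $X$ and $Y$ satisfy \eqref{kurt}. For each $\epsilon>0$ there is $M=M(\epsilon,K,\tau,\varrho)$ such that the test \eqref{test} rejects with probability at least $1-\epsilon$ whenever
\[
\nu_{jk}^2\ge M\,\tr C_X\,\tr C_Y\,\frac{e_je_k'}n\quad\text{for some $j,k$ with $\lambda_j\rho_k>0$}.
\]
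\end{theorem}

Under polynomial decay, $e_je_k'\asymp jk$, so a signal $|\nu_{jk}|\gg(jk/n)^{1/2}$ is detected. For fixed $j,k$ this is the parametric rate. Theorem 3.9 of Lin and Lin treats $j,k\le h_n^{1/2}$, where $h_n\le n^{1/4}$, and needs a signal larger than the radius $a_n$ of $\mathcal F_p$. Their Proposition 3.4 places the empirical bases in $\mathcal F_p$ only when $a_n\gg n^{-1/4}$. Over the same range of $j,k$, our threshold is at most $n^{-3/8}$.

\section{Concluding Remarks}\label{sec:dis}

Estimating all the principal components does not prevent second-order accuracy, provided the trailing variance estimates are under control. The choice $\kappa=1/2$ ensures this for every $\tau<1$. A permutation critical value would be exact under $\mathrm H_0$; our results show how little is lost by using the Gaussian bootstrap instead.

We have not optimized the power $A$, and we have not determined the exact range of $\tau$ for which the test with $\kappa=0$ is always valid. The results take $\tau$ as fixed and ignore Monte Carlo error in $\hat q$. The size analysis also uses the independence of $X$ and $Z$, so heteroscedastic errors would need another argument.

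\section*{Supplementary Material}

We take $n$ to be large, since the bounds on size are trivial otherwise.

\subsection*{S1. Permutation sums}

In this subsection and the next, $\pi$ is the only source of randomness, apart from auxiliary variables. For a real array $g$, put $\mu=n^{-1}\sum_{i,l}g_{il}$, $v=n^{-1}\sum_{i,l}g_{il}^2$ and $g_*=\max|g_{il}|$.

\begin{lemma}\label{lem:bern}
For $x>0$, we have $|\sum_ig_{i\pi(i)}-\mu|\le C(\sqrt{vx}+g_*x)$ with probability at least $1-2e^{-x}$. Consequently, the variance of the sum is at most $C(v+g_*^2)$.
\end{lemma}

\begin{proof}
The permanent inequality of Carlen et al.\ (2006) states that $\E\prod_if_{i\pi(i)}\le\prod_i(n^{-1}\sum_lf_{il}^2)^{1/2}$ for $f\ge0$. Hence, for $2|u|g_*\le1$,
\[
\E e^{u\sum_ig_{i\pi(i)}}\le\exp\Big\{\frac1{2n}\sum_{i,l}(e^{2ug_{il}}-1)\Big\}\le e^{u\mu+2u^2v}.
\]
Apply Chernoff's bound.
\end{proof}

Call $a\in\R^n$ \emph{spread} if $a_i^2\ge c_0|a|^2/n$ for at least $c_0n$ indices. The constant $c_0=c_0(K)>0$ is fixed in Lemma~\ref{lem:good}.

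\begin{lemma}\label{lem:self}
Let $a,b\in\R^n$ have zero sums. Put $V_i=a_ib_{\pi(i)}$, $S=\sqrt n\,\bar V$, $\hat\sigma^2=n^{-1}\sum_i(V_i-\bar V)^2$ and $\sigma=|a||b|/n$. With probability at least $1-Cn^{-4}$, we have $|S|\le C(\sigma+\hat\sigma)\log n$, and also $|S|\le C\hat\sigma\log n$ if $a$ or $b$ is spread.
\end{lemma}

\begin{proof}
We first show that, for any array with $\mu=0$, with probability $1-Cn^{-4}$,
\begin{equation}\label{selfn}
\Big|\sum_ig_{i\pi(i)}\Big|\le C\log n\Big\{\sqrt v+\Big(\sum_ig_{i\pi(i)}^2\Big)^{1/2}\Big\}.
\end{equation}
The terms with $|g_{i\pi(i)}|\le\sqrt v$ have a sum whose mean is at most $\sqrt v$ in absolute value. By Lemma~\ref{lem:bern} this sum is $O(\sqrt v\log n)$. The expected number of other terms is at most one, so by Lemma~\ref{lem:bern} there are $O(\log n)$ of them. The Cauchy--Schwarz inequality gives \eqref{selfn}. For $g_{il}=a_ib_l$ we have $v=n\sigma^2$ and $\sum_iV_i^2=n\hat\sigma^2+S^2$, and the first claim follows.

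Now let $a$ be spread. Order $b$ so that $|b_1|\ge|b_2|\ge\cdots$, and let $m=\lceil C_1\log n\rceil$. The array $a_ib_l1\{l>m\}$ has $\mu=0$ and $v=n^{-1}|a|^2\sum_{l>m}b_l^2$. Use \eqref{selfn} for it and Cauchy--Schwarz for the $m$ omitted terms. This gives $|\sum_iV_i|\le C\log n\{\sqrt v+(\sum_iV_i^2)^{1/2}\}$.

The array $g'_{il}=1\{a_i^2\ge c_0|a|^2/n\}\min(b_l^2,b_m^2)$ has entries in $[0,b_m^2]$, and its permutation sum has mean $\mu'\ge c_0(mb_m^2+\sum_{l>m}b_l^2)$. If $C_1$ is large, Lemma~\ref{lem:bern} shows that this sum is at least $\mu'/2$ with probability $1-2n^{-4}$. Then $\sum_iV_i^2\ge c_0^2v/2$, and the second claim follows as before.
\end{proof}

The next lemma deals with pairs in which neither vector is spread. Let $\epsilon_0=1/100$. Call $\pi$ \emph{flat} for $(a,b)$ if the products $a_ib_{\pi(i)}$ are nonzero, have the same sign, and have all ratios at most $e^{\epsilon_0}$.

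\begin{lemma}\label{lem:flat}
Let $a$ and $b$ range over two families, each consisting of nonzero, pairwise orthogonal vectors in $\R^n$ with zero sums. The probability that $\pi$ is flat for some pair $(a,b)$ is at most $C\log n/n$.
\end{lemma}

\begin{proof}
Fix a pair that has a flat permutation, and relabel $b$ so that the identity is flat. The geometric mean $\mu$ of the numbers $|a_ib_{\pi(i)}|$ does not depend on $\pi$. So every flat $\pi$ satisfies
\begin{equation}\label{ratio}
e^{-2\epsilon_0}\le|a_{\pi(i)}/a_i|\le e^{2\epsilon_0}\quad\text{for all }i .
\end{equation}
Changing the sign of $a$ if necessary, assume that $P=\{i:a_i>0\}$ has at most $n/2$ elements. A flat $\pi$ maps $P$ onto $P$ or onto $P^c$. If $|P|\ge3$, this has probability $O(n^{-3})$.

Let $|P|\le2$, so that a flat $\pi$ has $\pi(P)=P$. The zero sums and Cauchy--Schwarz give
\[
\mu e^{\epsilon_0}\sum_Pa_i\sum_Pa_i^{-1}\ge\sum_P|a_i|\sum_P|b_i|=\sum_{P^c}|a_i|\sum_{P^c}|b_i|\ge(n-2)^2\mu e^{-\epsilon_0}.
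\]
Hence $P=\{s,z\}$ with $a_s\ge n^2a_z/2$, and $\Pb_\pi(\pi(P)=P)=O(n^{-2})$.

Rescale $a$ so that $1$ is a median of $(|a_i|)_{i\in P^c}$. Put $N_m=\{i\in P^c:|a_i|>e^{2m\epsilon_0}\}$. By \eqref{ratio}, a flat $\pi$ maps $N_2$ into $N_1$ and $N_1$ into $N_0$. If $N_2\ne\emptyset$, then given $\pi(P)=P$ this has probability at most
\[
\min\{2^{-|N_1|},\,|N_1|/(n-2)\}\le C\log n/n .
\]
The same argument applies to entries smaller than $e^{-4\epsilon_0}$ in absolute value. So the pair contributes $O(n^{-3}\log n)$ unless $a$ is \emph{exceptional}, meaning that after rescaling
\[
a_s\ge0.95n,\qquad0<a_z\le3/n,\qquad-e^{4\epsilon_0}\le a_i\le-e^{-4\epsilon_0}\quad(i\ne s,z).
\]

Let $a$ and $a'$ be exceptional. If $s=s'$, their inner product is positive. If $s\ne s'$, $s\ne z'$ and $s'\ne z$, it is at most $-1.9ne^{-4\epsilon_0}+ne^{8\epsilon_0}<0$. So in an orthogonal family of $J$ exceptional vectors the indices $s$ are distinct, and each pair has $s=z'$ or $s'=z$. Each vector has only one index $z$, whence $\binom J2\le J$ and $J\le3$. The total probability is at most $Cn^2\cdot n^{-3}\log n+3n\cdot Cn^{-2}$.
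\end{proof}

\subsection*{S2. Proof of Theorem~\ref{thm:ga}}

We may assume that $n$ and $U\sqrt n$ exceed $\Lambda^{100}$, since the claim is trivial otherwise. We may also decrease $U$ so that $U\le\sqrt n\Lambda^{-3}$. Note that $\Lambda$ is large, and that $\E|R|^2\le\Lambda^C/n$ by Lemma~\ref{lem:bern}.

\emph{Step 1: characteristic functions.} We claim that, if $|\omega'|=|\omega|\le U\sqrt n$,
\begin{equation}\label{cf}
|\E\exp(\mathrm i\omega^\top S+\mathrm i\omega'^\top R)|\le\exp\{-(|\omega|^2\wedge n)/\Lambda^7\}.
\end{equation}
The pairing argument below is of the kind used by Roos (2019). Put $\theta=\omega/\sqrt n$, $z=|\theta|\wedge1$ and $g_{il}=\theta^\top c_{il}+\omega'^\top r_{il}/n$, and let
\[
y_{ii'll'}=\big|\sin\{(g_{il}+g_{i'l'}-g_{il'}-g_{i'l})/2\}\big| .
\]
The $r$ terms change the argument of the sine by at most $2\Lambda|\theta|/\sqrt n\le2z\Lambda^{-2}$. So by \eqref{sine} the average of $y$ over all quadruples is at least $z/(2\Lambda)$. Also $y\le3\Lambda z$, and $y=0$ if $i=i'$ or $l=l'$.

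Compose $\pi$ with the transpositions $(2m-1,2m)$, each applied independently with probability $1/2$, after a uniformly random relabeling of the rows. The law of $\pi$ is unchanged. Averaging over these choices bounds the left side of \eqref{cf} by $\E\prod_{m\le n/2}(1-y_m^2)^{1/2}$. Here $y_m$ is $y$ at the $m$th of a sequence of quadruples whose row and column indices are drawn without replacement. After $m$ draws, at most $8mn^3$ quadruples contain a used index. For $m\le n/(576\Lambda^4)$, the conditional mean of $y_{m+1}^2$ is therefore at least
\[
\frac{z^2}{4\Lambda^2}-\frac{8m}n\,9\Lambda^2z^2\ge\frac{z^2}{8\Lambda^2}.
\]
Since $(1-y^2)^{1/2}\le1-y^2/2$, we obtain the bound $\exp(-cnz^2/\Lambda^6)$, and \eqref{cf} follows. The same bound holds with $(G,0)$ in place of $(S,R)$.

\emph{Step 2: smoothing.} Let $H=U\sqrt{n/d}$ and $m=\lceil\log n\rceil$. Let $k_1$ be the probability density proportional to $\{\sin(Hx/2m)/(Hx/2m)\}^{2m}$. Its Fourier transform vanishes outside $[-H,H]$, and its mass outside $[-6m/H,6m/H]$ is $O(n^{-2})$.

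Let $h=\Lambda^9$, and let $w$ be the de la Vall\'ee Poussin kernel with Fourier transform
\[
\hat w=(2dh)^{-1}1_{[-dh,dh]}*1_{[-(d+1)h,(d+1)h]} .
\]
Then $0\le\hat w\le1$, $\hat w=1$ on $[-h,h]$, and $\hat w=0$ outside $[-(2d+1)h,(2d+1)h]$. By Cauchy--Schwarz and Plancherel's identity, $\|w\|_{L^1}\le(1+1/d)^{1/2}$. Put $k_2=k_1*w$ and
\[
f_\ell(s,u)=\prod_{\alpha\in I}\int_{s_\alpha-u_\alpha}^{s_\alpha+u_\alpha}k_\ell(x)\,dx,\qquad\ell=1,2.
\]
Both functions are even in $s$. Since $\|w\|_{L^1}^d\le\sqrt e$, all derivatives of $f_2$ of order at most seven are bounded by $\Lambda^C$.

For $u\ge0$, $f_1(s,u)$ is the probability that $s$ plus independent noise with density $k_1$ in each coordinate lies in $\prod_\alpha[-u_\alpha,u_\alpha]$. Also $|f_1|\le1$ and $\Pb_\pi(|R|>1/(2\Lambda))\le\Lambda^C/n$. So, up to $\Lambda^C/n$, the permutation probability in the theorem lies between the two values $\E f_1(S,t^\pm+R)$, where $t_\alpha^\pm=t_\alpha\pm6m/H$. Each $G_\alpha$ has variance at least $1/\Lambda$, so both values $\E f_1(G,t^\pm)$ are within $\Lambda^C(1/H+1/n)$ of the Gaussian probability. Writing $t$ for $t^\pm$, it remains to prove
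\begin{equation}\label{goal}
|\E f_1(S,t+R)-\E f_1(G,t)|\le\Lambda^C/n.
\end{equation}

With $u=t+R$, Fourier inversion shows that $\E(f_1-f_2)(S,u)$ equals
\[
(2\pi)^{-d}\int\prod_\alpha\hat k_1(\omega_\alpha)\Big\{1-\prod_\alpha\hat w(\omega_\alpha)\Big\}\,
\E\Big[e^{\mathrm i\omega^\top S}\prod_\alpha\frac{2\sin(\omega_\alpha u_\alpha)}{\omega_\alpha}\Big]d\omega .
\]
The integrand vanishes unless $\omega\in[-H,H]^d$ and $|\omega|\ge h$. Recall that $d\le\Lambda$, $H\le n\le e^\Lambda$ and $|u_\alpha|\le3\Lambda$. The region where some $|\omega_\alpha|<e^{-\Lambda^3}$ contributes at most $2de^{-\Lambda^3}(2H)^d(6\Lambda)^d$. On the rest, expand the sines into $2^d$ exponentials and use \eqref{cf}. This part contributes at most $(2H)^d(2e^{\Lambda^3})^de^{-\Lambda^{11}}$. The total is less than $1/n$, and the same holds for $(G,0)$. So we may replace $f_1$ by $f_2$ in \eqref{goal}.

\emph{Step 3: smooth functions.} In this step the $O$ terms hide powers of $\Lambda$, and $f$ has derivatives of the required orders bounded by $\Lambda^C$. We use a transposition coupling, as in Bolthausen (1984), and iterate Stein's method, as in Barbour (1986).

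Exchanging the values of $\pi$ at $i$ and $\pi^{-1}(l)$ produces a permutation that is uniform given $\pi(i)=l$. It changes $S$ by
\[
\delta_{il}=n^{-1/2}\{c_{il}+c_{\pi^{-1}(l)\pi(i)}-c_{i\pi(i)}-c_{\pi^{-1}(l)l}\}=O(n^{-1/2}),
\]
which depends only on $\pi(i)$ and $\pi^{-1}(l)$. At most two such exchanges show that, for Lipschitz $\varphi$,
\begin{equation}\label{couple}
\E\{\varphi(S)\mid\pi(i),\pi^{-1}(l)\}=\E\varphi(S)+O(n^{-1/2}\operatorname{Lip}\varphi).
\end{equation}
The function
\[
g(s)=-\int_0^\infty\big\{\E f(e^{-x}s+\sqrt{1-e^{-2x}}\,G)-\E f(G)\big\}dx
\]
solves $\tr(D\nabla^2g)-s^\top\nabla g=f-\E f(G)$. Its derivatives of positive order obey the same bounds as those of $f$, and it is even if $f$ is. Since the $c_{il}$ sum to zero,
\begin{align}
\E S^\top\nabla g(S)&=n^{-3/2}\sum_{i,l}\E\,c_{il}^\top\{\nabla g(S+\delta_{il})-\nabla g(S)\}\nonumber\\
&=\E\tr\{M\nabla^2g(S)\}+\frac1{2n^{3/2}}\sum_{i,l}\E\nabla^3g(S)[c_{il},\delta_{il},\delta_{il}]+O(n^{-1}),\label{stein}
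\end{align}
where $M=n^{-3/2}\sum_{i,l}c_{il}\delta_{il}^\top$. The row and column sums of $c$ vanish, so the last two terms of $\delta_{il}$ do not contribute to $M$. The product form of $c$ then gives
\[
M_{(j,k),(j',k')}=D_{(j,k),(j',k')}+n^{-1}S_{jk'}S_{j'k},\qquad S_{jk}=n^{-1/2}\sum_i\xi_{ij}\zeta_{\pi(i)k}.
\]
Thus $\E\|M-D\|=O(n^{-1})$ by Lemma~\ref{lem:bern}. Stopping the expansion \eqref{stein} one term earlier yields
\begin{equation}\label{first}
\E f(S)-\E f(G)=O(n^{-1/2}),
\end{equation}
and this uses only three derivatives of $f$.

Now let $f$ be even. The entries of $\nabla^3g$ are odd, so their Gaussian means vanish. By \eqref{first} and \eqref{couple}, their conditional means at $S$ given $\pi(i),\pi^{-1}(l)$ are $O(n^{-1/2})$. The middle term of \eqref{stein} is then $O(n^{-1})$, and $\E f(S)-\E f(G)=O(n^{-1})$. The same reasoning, applied to the odd function $\nabla f$, gives
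\[
\E R_\alpha f(S)=n^{-2}\sum_{i,l}r_{il,\alpha}\E\{f(S+\delta_{il})-f(S)\}=O(n^{-1}).
\]
Finally,
\[
f_2(S,t+R)=f_2(S,t)+\sum_\alpha R_\alpha\,\partial_{u_\alpha}f_2(S,t)+O(|R|^2).
\]
The functions $f_2(\cdot,t)$ and $\partial_{u_\alpha}f_2(\cdot,t)$ are even. Taking expectations proves \eqref{goal}. \qed

\subsection*{S3. The marginal samples}

In S3--S5 we assume $\mathrm H_0$, Assumption~\ref{as:mom} and the normalization $\lambda_1=\rho_1=1$. We also assume $B\le n^\epsilon$ with $\epsilon=\epsilon(\tau)$ small, since Theorem~\ref{thm:size} is trivial otherwise. Write $\tO(x)$ for a quantity bounded by $CB^Ax$.

By \eqref{kurt} and Minkowski's inequality, $\E\|X\|^4\le K(\tr C_X)^2$. Hence $\tr C_X\le B^2+\sqrt K\tr C_X/n$, so $\tr C_X\le2B^2$, and likewise for $Y$.

\begin{lemma}\label{lem:ulln}
Let $\chi:\R\to[0,1]$ be $1$-Lipschitz with $\chi(0)=0$. Let $W_{ii'll'}$ be either $X_i-X_{i'}$ or $(X_i-X_{i'})\otimes(Y_l-Y_{l'})$, the latter with the Hilbert--Schmidt norm. Put $W=W_{1212}$. For fixed $U$, with probability at least $1-1/n$,
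\[
\sup_{\|\Theta\|\le U}\Big|n^{-4}\sum_{i,i',l,l'}\chi(\ip\Theta{W_{ii'll'}})-\E\chi(\ip\Theta W)\Big|\le C\,\frac{U(\E\|W\|^2)^{1/2}+\sqrt{\log n}}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Up to $O(1/n)$, the average is a $U$-statistic. It is therefore an average, over relabelings, of means of $\lfloor n/2\rfloor$ independent terms. Jensen's inequality, symmetrization and the contraction principle bound the expected supremum by $CU(\E\|W\|^2/n)^{1/2}+C/n$. Changing one observation changes the supremum by at most $2/n$, so McDiarmid's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:good}
With probability at least $1-C/n$, the following hold, along with their analogues for $Y$.
\begin{enumerate}
\item[(i)] $\max_i\|X_i\|\le B$ and $\|\hat C_X-C_X\|\le CB^2/\sqrt n$.
\item[(ii)] The vector $(\xi_{ij})_i$ is spread whenever $\hat\lambda_j\ge B^4/n$.
\item[(iii)] If $X$ satisfies Assumption~\ref{as:std}(c), all its score vectors are spread.
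\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma 1 of Oliveira (2010). It states that, for i.i.d.\ elements $W_i$ of a separable Hilbert space with $\|W_i\|\le M$ and $\|\E W_1\otimes W_1\|\le1$,
\[
\Pb\Big(\Big\|n^{-1}\sum_iW_i\otimes W_i-\E W_1\otimes W_1\Big\|\ge x\Big)\le4n^2\exp\Big(-\frac{nx^2}{16M^2+8M^2x}\Big).
\]

(i) The first bound is a union bound. For the second, take $W_i=X_i1\{\|X_i\|\le B\}$ and $x=B^2/\sqrt n$. Truncation changes the second moment operator by at most $\sqrt K/n$. Also $\E\|\bar X\|^4\le CB^4/n^2$, so $\|\bar X\|^2\le B^2/\sqrt n$ with probability $1-C/n$.

(ii) We follow the small-ball method of Mendelson (2015). Put $\eta=B^4/n$, and apply Oliveira's bound to $(C_X+\eta/4)^{-1/2}W_i$, with $M^2=4n/B^2$ and $x=1$. This gives $\hat C_X\preceq2C_X+\eta/2$ with probability $1-C/n$. If $\hat\lambda_j\ge\eta$, then $u=\hat\phi_j/\hat\lambda_j^{1/2}$ satisfies $\ip{C_Xu}u\ge1/4$ and $\|u\|\le\sqrt n/B^2$.

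Take $\chi(x)=|x|\wedge1$. By \eqref{kurt} and the Paley--Zygmund inequality, $\E\chi(\ip u{X_1-X_2})\ge c$ for every nonrandom $u$ with $\ip{C_Xu}u\ge1/4$. Lemma~\ref{lem:ulln} with $U=\sqrt n/B^2$ has error $o(1)$. So, for all these $j$ simultaneously,
\[
\frac2n\sum_i\chi(\xi_{ij}/\hat\lambda_j^{1/2})\ge\frac1{n^2}\sum_{i,i'}\chi\{(\xi_{ij}-\xi_{i'j})/\hat\lambda_j^{1/2}\}\ge c/2 .
\]
Since $\hat\lambda_j=n^{-1}\sum_i\xi_{ij}^2$, this proves (ii) for a suitable $c_0$.

(iii) In the finite-rank case, (i) gives $\hat\lambda_j\ge1/(2B)$ for all $j$, and (ii) applies. In the Gaussian case, the score vectors are eigenvectors of the centered Gram matrix. Its law is invariant under orthogonal maps fixing $\one=(1,\dots,1)^\top$, and its positive eigenvalues are almost surely simple. So each normalized score vector is, up to sign, uniform on the unit sphere of $\one^\perp$. Such a vector is spread with probability $1-e^{-cn}$ if $c_0$ is small.
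\end{proof}

\subsection*{S4. Proof of Theorem~\ref{thm:ba}}

Fix data for which Lemma~\ref{lem:good} holds. Then
\begin{equation}\label{basic}
\sigma_{(1,1)}\ge\tfrac12,\qquad\max_\alpha\sigma_\alpha\le2,\qquad d=|I|\le B^4/\gamma^2,\qquad D\succeq\gamma^2/2 .
\end{equation}
Let $Q=n^{-1}\sum_i(c_{i\pi(i)}c_{i\pi(i)}^\top-D)$. Apply Lemmas~\ref{lem:bern} and~\ref{lem:self} with a union bound over the at most $n^2$ pairs. With $\Pb_\pi$-probability $1-C/n$, the conclusions of Lemma~\ref{lem:self} hold for every pair, and
\[
\|Q\|=\tO(n^{-1/2}),\qquad\hat\sigma_\alpha^2\le\sigma_\alpha^2+\tO(n^{-1/2})\quad\text{for all }\alpha .
\]
On this event $|S_\alpha|=\tO(1)$, so the block of $\hat\Sigma$ indexed by $I$ is $\hat\Sigma_I=D+Q+\tO(1/n)$. Moreover, $s_\alpha=\hat\sigma_\alpha$ for $\alpha\in I$, while $s_\alpha^{1-\tau}\le2B^{-2}$ for $\alpha\notin I$.

\emph{The critical value.} Let $(J,p_0)$ be $((-\infty,1],1-\varrho/2)$ for the equal-tailed test and $([-1,1],1-\varrho)$ for the symmetric test. Define
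\[
F(q,\Sigma)=\Pb\big(N_\alpha/\Sigma_{\alpha\alpha}^{\tau/2}\in qJ\ \forall\alpha\in I\big),\qquad N\sim N(0,\Sigma),
\]
so that $F(q_0,D)=p_0$. The coordinate $(1,1)$ shows that $q_0\ge c$. A union bound gives $q_1=\tO(1)$ with $F(q_1,D)\ge(1+p_0)/2$. By Pr\'ekopa's theorem $F(\cdot,D)$ is log-concave, and hence $\partial_qF(q_0,D)\ge c/q_1$.

Next, $F(q,\Sigma)$ is the measure of the fixed set $J^d$ under $N(0,\Omega)$, where $\Omega_{\alpha\alpha'}=q^{-2}\Sigma_{\alpha\alpha'}(\Sigma_{\alpha\alpha}\Sigma_{\alpha'\alpha'})^{-\tau/2}$. For $q\in[q_0/2,2q_0]$ and $\|\Sigma-D\|\le\gamma^2/4$, the matrix $\Omega$, its inverse and its first two derivatives are $\tO(1)$. Differentiating the Gaussian density shows that the first two derivatives of $F$ are $\tO(1)$ there.

For $\alpha\notin I$, the variable $S^\star_\alpha/s_\alpha^\tau$ has standard deviation at most $2B^{-2}$. So the bootstrap distribution function differs from $F(q,\hat\Sigma_I)$ by at most $1/n$ for $q\ge q_0/2$. For $q-q_0=\tO(n^{-1/2})$, it therefore equals
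\[
p_0+\partial_qF(q_0,D)(q-q_0)+\partial_\Sigma F(q_0,D)[Q]+\tO(1/n).
\]
By monotonicity in $q$,
\[
\hat q=q_0-\frac{\partial_\Sigma F(q_0,D)[Q]}{\partial_qF(q_0,D)}+\tO(1/n).
\]
Expanding $\hat\sigma_\alpha^\tau$ as well, we obtain $\hat qs_\alpha^\tau=t_\alpha+L_\alpha(Q)+\tO(1/n)$ for $\alpha\in I$. The linear forms $L_\alpha$ do not depend on $\pi$ and have norm $\tO(1)$. The first claim follows with $r_{il,\alpha}=L_\alpha(c_{il}c_{il}^\top-D)$.

\emph{The remaining coordinates.} Since $\hat q\ge c$, it suffices to show that $|S_\alpha|\le CB^{-1}s_\alpha^\tau$ for $\alpha\notin I$. This follows if $|S_\alpha|\le Cs_\alpha\log n$. By Lemma~\ref{lem:self}, that inequality holds if $\kappa>0$, if one of the two score vectors is spread, or if $\hat\sigma_\alpha\ge\sigma_\alpha$.

By Lemma~\ref{lem:good} and Assumption~\ref{as:std}, the only case left has $\kappa=0$, $\tau<1/2$ and $\hat\sigma_\alpha<\sigma_\alpha<B^4/n$. Here $|S_\alpha|=\tO(1/n)$, which settles $\tau=0$. If $\tau>0$ and $|S_\alpha|>B^{-1}\hat\sigma_\alpha^\tau$, then
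\[
\max_i\frac{|V_{i\alpha}-\bar V_\alpha|}{|\bar V_\alpha|}\le\frac{n\hat\sigma_\alpha}{|S_\alpha|}\le nB^{1/\tau}|S_\alpha|^{1/\tau-1}=\tO(n^{2-1/\tau})=o(1).
\]
So $\pi$ is flat for this pair of score vectors. By Lemma~\ref{lem:flat}, the probability that this happens for some pair is at most $C\log n/n$. \qed

\subsection*{S5. Proofs of Theorem~\ref{thm:size} and Corollary~\ref{cor:fixed}}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
We verify \eqref{sine} on the event of Lemma~\ref{lem:good}. For $\theta\in\R^I$, let $\Theta=\sum_{(j,k)\in I}\theta_{jk}\hat\phi_j\otimes\hat\psi_k$. Its Hilbert--Schmidt norm is $|\theta|$, and
\[
\theta^\top\Delta_{ii'll'}=\ip\Theta{(X_i-X_{i'})\otimes(Y_l-Y_{l'})}.
\]
This is at most $4B^2|\theta|$ in absolute value, and its mean square over the quadruples is $4\theta^\top D\theta\ge2\gamma^2|\theta|^2$. If $|\theta|\le1/(4B^2)$, the inequality $|\sin(x/2)|\ge|x|/\pi$ on $[-1,1]$ bounds the left side of \eqref{sine} below by $c\gamma^2|\theta|/B^2$. So \eqref{sine} always holds with $U=1/(4B^2)$ and $\Lambda=\tO(1)$.

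Now let Assumption~\ref{as:cr} hold, say for $X$. For nonrandom $\Theta$, put
\[
T=\sum_j\lambda_j\ip{\Theta\phi_j}{Y_1-Y_2}^2 .
\]
By \eqref{kurt} and Minkowski's inequality, $\E T^2\le C(\E T)^2$. Condition on $Y_1-Y_2$, use Assumption~\ref{as:cr}, and then apply the Paley--Zygmund inequality. This gives
\[
\E\sin^2\{\ip\Theta{(X_1-X_2)\otimes(Y_1-Y_2)}/2\}\ge\frac{\E(T\wedge1)}{2K}\ge c\,(\E T\wedge1),
\]
where $\E T=2\ip\Theta{C_Y\Theta C_X}$. For the operators $\Theta$ built from $\theta$ above, Lemma~\ref{lem:good}(i) gives
\[
\ip\Theta{C_Y\Theta C_X}\ge\theta^\top D\theta-\tO(n^{-1/2})|\theta|^2\ge\gamma^2|\theta|^2/4 .
\]
Thus the population counterpart of the left side of \eqref{sine} is at least $c\gamma^2/B^4$ when $|\theta|\ge1/(4B^2)$.

Apply Lemma~\ref{lem:ulln} with $\chi(x)=|\sin(x/2)|$ and $U=\gamma^2\sqrt n/B^7$. Its error is $O(\gamma^2/B^5)$, uniformly over a ball that contains these data-dependent operators for $|\theta|\le U$. Hence, with probability $1-C/n$, \eqref{sine} holds for this larger $U$, again with $\Lambda=\tO(1)$.

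By Theorem~\ref{thm:ba}, apart from a set of probability $C\log n/n$, the acceptance event lies between the two events $\{|S_\alpha|\le t_\alpha\pm CB^A/n+R_\alpha\ \forall\alpha\in I\}$. Apply Theorem~\ref{thm:ga} to both. The shifts of $t$ change the Gaussian probability by $\tO(1/n)$. So the conditional rejection probability is within $\varepsilon_n$ of $\varrho_n$, and \eqref{cond} gives $|\SIZE-\E\varrho_n|\le\varepsilon_n$.

For the symmetric test, $\varrho_n=\varrho$ by the definition of $q_0$. For the equal-tailed test, the union bound gives $\varrho_n\le\varrho$. Also, since $2x-1\le x^2$,
\[
1-\varrho_n\le\prod_{\alpha\in I}\Phi(t_\alpha/\sigma_\alpha)^2=(1-\varrho/2)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Let $(\tilde\phi,\tilde\psi)\in\mathcal F_p$, and let $\hat\lambda_j,\hat\rho_k$ now denote the sample variances of the scores in these bases. The preceding proofs apply to any orthonormal bases not depending on $\pi$, provided \eqref{basic} holds and the score vectors of $X$ are spread. They give $|\SIZE-\E\varrho_n|\le\varepsilon_n$ with $\varrho_n=\Pb(|G_\alpha|>t_\alpha\text{ for some }\alpha\in I)$, the probability being over $G$. Diagonality of $D$ was otherwise used only for the lower bound $\varrho-\varrho^2/4$. We check the two requirements.

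Each standardized $\ip X{\tilde\phi_j}$ is sub-exponential, uniformly in $j$. With probability $1-Cn^{-2}$, its sample variance is at most $2$, by Rosenthal's inequality, and the average of $|\cdot|\wedge1$ over its pairwise differences is at least $c$, by McDiarmid's inequality. So all $n$ score vectors are spread with probability $1-C/n$.

Choose $m$, a power of $\log n$, with $\lambda_m,\rho_m\le\gamma^2/8$. For $p_1=p_2=n$, the definition of $\mathcal F_p$ gives $\|\tilde\phi_j-\phi_j\|\le Cn^{-c}$ for $j\le m$, and likewise for $\tilde\psi$. Orthogonality then gives $|\ip{\tilde\phi_j}{\phi_l}|\le Cn^{-c}$ for $l\le m<j$. By Lemma~\ref{lem:good}(i), $\hat\lambda_j,\hat\rho_j\le\gamma^2/4$ for $j>m$, so $I\subset\{1,\dots,m\}^2$. On this block, the entries of $D$ differ from those of $\operatorname{diag}(\lambda_j\rho_k)$ by at most a negative power of $n$. This gives \eqref{basic}.
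\end{proof}

\subsection*{S6. Proof of Theorem~\ref{thm:fail}}

Let $X=T\sum_jj^{-\alpha_1/2}g_j\phi_j$ and $Y=T'\sum_kk^{-\alpha_2/2}g_k'\psi_k$. All variables are independent, the $g_j,g_k'$ are standard normal, and $T,T'$ have a common law $\mathcal L$ on $[0,1]$ with $\mathcal L(\{1\})\ge1/2$.

The products of scores are uncorrelated, and their linear combinations are bounded multiples of Gaussian chaoses of order two. Also $\|X\|\|Y\|$ is sub-exponential. So the assumptions of Lin and Lin hold, as does Assumption~\ref{as:mom}. Assumption~\ref{as:cr} holds because $\mathcal L(\{1\})\ge1/2$.

With probability tending to one, uniformly in $\mathcal L$, all observations have norm at most $\log n$, and then $\hat q\le\log^3n$. Let $\mathcal E_n$ be the set of samples for which $\hat C_X$ and $\hat C_Y$ have simple positive eigenvalues whose pair $\alpha$ satisfies $|S_\alpha|>\hat\sigma_\alpha^\tau\log^3n$. This set is open. It suffices to choose $\mathcal L$ with $\limsup_n\Pb(\mathcal E_n)=1$.

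\emph{Step 1: a varying law.} Fix a law $\mathcal L_0$ on $(0,1]$ with finite support, and put $\epsilon_n=n^{-1/2}/\log n$. We show that $\Pb(\mathcal E_n)\to1$ under $\mathcal L=(1-\epsilon_n)\mathcal L_0+\epsilon_n\delta_0$. All orders below are in probability.

Let $P=\{i:T_i=0\}$ and $P'=\{i:T_i'=0\}$, with sizes $m$ and $m'$. With probability tending to one, these sets are disjoint and $m\asymp m'\asymp\sqrt n/\log n$. Condition on them, and put $N=n-m$.

The Gram matrix of $(X_i)_{i\notin P}$ is $W=\operatorname{diag}(T_i)\,W_0\operatorname{diag}(T_i)$, where $W_0=\sum_jj^{-\alpha_1}\mathbf g_j\mathbf g_j^\top$ with independent standard normal $\mathbf g_j\in\R^N$. Keeping the first $4n$ terms and using the smallest singular value of a Gaussian matrix gives $\lambda_{\min}(W)\gtrsim n^{1-\alpha_1}$. The terms with $j>N/4$ have trace $O(n^{2-\alpha_1})$, so at least half of the eigenvalues of $W_0$ are $O(n^{1-\alpha_1})$. As $W_0$ is orthogonally invariant, these two facts give $\one^\top W^{-1}\one\asymp n^{\alpha_1}$.

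Consequently, the equation $\mu\one^\top(W-\mu)^{-1}\one=m$ has a unique root in $(0,\lambda_{\min}(W)/2)$, and $\mu\asymp mn^{-\alpha_1}$. The vector $w=(\mu/m)(W-\mu)^{-1}\one$ has sum $1$ and $|w|^2=O(1/n)$. Define $v\in\R^n$ by
\[
v_i=1/m\quad(i\in P),\qquad v_i=-w_i\quad(i\notin P).
\]
Then $v$ has zero sum, and the full uncentered Gram matrix maps $v$ to $\mu v-(\mu/m)\one$. So $v$ is an eigenvector of the centered Gram matrix with eigenvalue $\mu$. This matrix has rank at most $N$, and by interlacing $N-1$ of its eigenvalues are at least $\lambda_{\min}(W)$. Hence $\mu$ is simple. Its score vector is $\pm\sqrt\mu\,v/|v|$, and $\sqrt\mu/|v|\asymp mn^{-\alpha_1/2}$. Construct $w'$ and $v'$ from the $Y_i$ in the same way.

The vectors $w$ and $w'$ are independent and exchangeable. Condition on their sets of entries, so that each is a uniformly random arrangement. We have
\[
\sum_iv_iv_i'=-\frac1m\sum_Pw_i'-\frac1{m'}\sum_{P'}w_i+\sum_{(P\cup P')^c}w_iw_i' .
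\]
The two averages have means $(1+o(1))/n$ and variances $O(1/(mn^2))$. Given $w'$, the last sum has mean $N^{-1}(1-\sum_Pw_i')=(1+o(1))/n$ and variance $O(n^{-3})$. Thus $\sum_iv_iv_i'=-(1+o(1))/n$. Taking the conditional mean also gives $\sum_iv_i^2v_i'^2=O(1/(mn^2))$.

For this pair of components, it follows that $|S_\alpha|\asymp n^{-(\alpha_1+\alpha_2+1)/2}/\log^2n$ and $|S_\alpha|/\hat\sigma_\alpha\gtrsim\sqrt m$. Therefore
\[
|S_\alpha|/\hat\sigma_\alpha^\tau\gtrsim n^{\tau/4-(1-\tau)(\alpha_1+\alpha_2+1)/2}/\log^2n .
\]
The exponent is positive by the condition on $\tau$, so $\Pb(\mathcal E_n)\to1$.

\emph{Step 2: a fixed law.} Start from $\mathcal L_0=\delta_1$ and $n_0=1$. Given $\mathcal L_{k-1}$, choose $n_k>n_{k-1}$ such that $n_{k-1}\epsilon_{n_k}\le2^{-k-1}$ and such that Step 1, applied to $\mathcal L_{k-1}$, gives $\Pb(\mathcal E_{n_k})>1-1/k$. Since $\mathcal E_{n_k}$ is open, this inequality persists under
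\[
\mathcal L_k=(1-\epsilon_{n_k})\mathcal L_{k-1}+\epsilon_{n_k}\delta_{x_k}
\]
for some small $x_k>0$. The laws $\mathcal L_k$ converge in total variation to a law $\mathcal L$ with $\mathcal L(\{1\})\ge1/2$ and $n_kd_{\mathrm{TV}}(\mathcal L,\mathcal L_k)\le2^{-k}$. Under $\mathcal L$ we therefore have $\Pb(\mathcal E_{n_k})\to1$. \qed

\subsection*{S7. Proof of Theorem~\ref{thm:power}}

Rescale so that $\tr C_X=\tr C_Y=1$. All $O_P$ bounds below follow from Markov's inequality, with constants depending only on $K,\tau,\varrho$.

Put $\varsigma^2=\sum_\alpha s_\alpha^2\le\tr\hat\Sigma+\tr\hat C_X\tr\hat C_Y=O_P(1)$. The $m$th largest $s_\alpha$ is at most $\varsigma/\sqrt m$. So the bootstrap probability that $\max_\alpha|S^\star_\alpha|/s_\alpha^\tau$ exceeds $x\varsigma^{1-\tau}$ is at most $2\sum_m\exp(-x^2m^{1-\tau}/2)$. Hence $\hat q\le C\varsigma^{1-\tau}$, and acceptance implies
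\begin{equation}\label{acc}
\max_\alpha|\bar V_\alpha|\le C\varsigma/\sqrt n .
\end{equation}

Let $\hat\Gamma(u,v)=n^{-1}\sum_i\ip{X_i-\bar X}u\ip{Y_i-\bar Y}v$, so that $\hat\Gamma(\phi_j,\psi_k)=\nu_{jk}+O_P(n^{-1/2})$. Let $\Pi$ project onto the $\hat\phi_l$ with $\hat\lambda_l\ge\lambda_j/2$, and define $\Pi'$ similarly from $\rho_k$. By \eqref{kurt}, $\|(\hat C_X-C_X)\phi_j\|^2=O_P(\lambda_j/n)$. Since $(\hat\lambda_l-\lambda_j)\ip{\phi_j}{\hat\phi_l}=\ip{(\hat C_X-C_X)\phi_j}{\hat\phi_l}$,
\[
\|\hat C_X^{1/2}(\phi_j-\Pi\phi_j)\|^2=\sum_{\hat\lambda_l<\lambda_j/2}\hat\lambda_l\ip{\phi_j}{\hat\phi_l}^2\le\frac2{\lambda_j}\|(\hat C_X-C_X)\phi_j\|^2=O_P(1/n).
\]
The same holds for $Y$. By Cauchy--Schwarz, $\hat\Gamma(\Pi\phi_j,\Pi'\psi_k)=\nu_{jk}+O_P(n^{-1/2})$. Expanding in the empirical bases then gives
\[
|\nu_{jk}|\le(\operatorname{rank}\Pi\cdot\operatorname{rank}\Pi')^{1/2}\max_\alpha|\bar V_\alpha|+O_P(n^{-1/2}).
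\]
Finally, $\operatorname{rank}\Pi\le j+2\sum_{l>j}\hat\lambda_l/\lambda_j$. By Ky Fan's inequality, $\sum_{l>j}\hat\lambda_l\le\sum_{l>j}\ip{\hat C_X\phi_l}{\phi_l}$, whose mean is at most $\sum_{l>j}\lambda_l$. Thus $\operatorname{rank}\Pi=O_P(e_j)$ and $\operatorname{rank}\Pi'=O_P(e_k')$. Together with \eqref{acc}, this shows that, outside an event of probability $\epsilon$, acceptance forces $\nu_{jk}^2<Me_je_k'/n$ for a sufficiently large $M$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. \emph{Probab. Theory Related Fields} 72, 289--303.

Bobkov, S. G., Chistyakov, G. P. and G\"otze, F. (2012). Bounds for characteristic functions in terms of quantiles and entropy. \emph{Electron. Commun. Probab.} 17.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 379--386.

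Cardot, H., Ferraty, F., Mas, A. and Sarda, P. (2003). Testing hypotheses in the functional linear model. \emph{Scand. J. Statist.} 30, 241--255.

Carlen, E., Lieb, E. H. and Loss, M. (2006). An inequality of Hadamard type for permanents. \emph{Methods Appl. Anal.} 13, 1--17.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Das, D. (2026). High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.

Fang, X. and R\"ollin, A. (2015). Rates of convergence for multivariate normal approximation with applications to dense graphs and doubly indexed permutation statistics. \emph{Bernoulli} 21, 2157--2189.

Gonz\'alez-Manteiga, W., Gonz\'alez-Rodr\'iguez, G., Mart\'inez-Calvo, A. and Garc\'ia-Portugu\'es, E. (2012). Bootstrap independence test for functional linear models. arXiv:1210.1072.

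Hall, P. (1988). On symmetric bootstrap confidence intervals. \emph{J. Roy. Statist. Soc. Ser. B} 50, 35--45.

Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. \emph{Ann. Statist.} 41, 838--869.

Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22, 558--566.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23, 169--192.

Hsing, T. and Eubank, R. (2015). \emph{Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators}. Wiley.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Kokoszka, P., Maslova, I., Sojka, J. and Zhu, L. (2008). Testing for lack of dependence in the functional linear model. \emph{Canad. J. Statist.} 36, 207--222.

Lei, J. (2014). Adaptive global testing for functional linear models. \emph{J. Amer. Statist. Assoc.} 109, 624--634.

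Lin, Y. and Lin, Z. (2021). Hypothesis testing for functional linear models via bootstrapping. arXiv:2109.02309, revised version.

Lin, Z., Lopes, M. E. and M\"uller, H.-G. (2023). High-dimensional MANOVA via bootstrapping and its application to functional and sparse count data. \emph{J. Amer. Statist. Assoc.} 118, 177--191.

Lopes, M. E., Lin, Z. and M\"uller, H.-G. (2020). Bootstrapping max statistics in high dimensions: near-parametric rates under weak variance decay and application to functional and multinomial data. \emph{Ann. Statist.} 48, 1214--1229.

Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62, Article 21.

Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. arXiv:1004.3821.

Ramsay, J. O. and Silverman, B. W. (2005). \emph{Functional Data Analysis}, 2nd ed. Springer.

Roos, B. (2019). New inequalities for permanents and hafnians and some generalizations. arXiv:1906.06176.

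Schneller, W. (1989). Edgeworth expansions for linear rank statistics. \emph{Ann. Statist.} 17, 1103--1123.
\par}

\end{document}
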